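# Sharpness Lower Bounds for Federated Learning Methods Using an All-Order Implicit Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Kim and Moon used backward error analysis to argue that a *dispersion term* drives FedAvg to sharp minima. Their analysis suggests two remedies: more local epochs, and FedSAM with radius $E\eta/2$, where $E$ counts local steps and $\eta$ is the learning rate. We determine how far both remedies go. For models whose gradient covariance is proportional to the Hessian, we find the implicit regularizer on a manifold of minima to all orders in $E\eta$, and we prove that the iterates follow it. For every ordering of the mini-batches, FedAvg rewards sharpness up to an explicit floor. With $a$ local epochs of $K$ steps on IID data, the floor is asymptotically $1/(K\eta\sqrt a)$, and random reshuffling attains it. In particular, the known flattening effect of Local SGD is reversed at the second local epoch, even on IID data. For FedSAM, the radius $E\eta/2$ still rewards sharpness up to $1.9/(E\eta)$. The smallest radius that always penalizes sharpness is $\alpha_*E\eta$, for an explicit constant $\alpha_*\approx0.6927$.

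## 1 Introduction

In FedAvg (McMahan et al. 2017), clients train copies of a shared model for several epochs and a server averages the results. An overparameterized loss has many minima, so local training affects which one is selected. FedSAM (Qu et al. 2022; Caldarola et al. 2022) modifies the local steps in order to select a flat one.

Lim, Kim and Moon (2025), hereafter LKM, study this selection through an implicit regularizer. At first order in $E\eta$, their regularizer has a mini-batch term, which penalizes gradient variance, and a dispersion term, which rewards it. In likelihood models the gradient variance at a minimum is the trace of the Hessian, so the dispersion term rewards sharpness. LKM attribute the flatter minima seen with more local epochs to a second-order dispersion term. They also show that FedSAM with radius $E\eta/2$ cancels the first-order one.

A truncated expansion cannot tell how much either remedy achieves. The second-order term competes with the first only when $E\eta$ times the curvature is of order one, and then every order matters. We therefore expand in a different quantity, the variance of a client's gradient, and keep the dependence on $E\eta$ exact.

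**Contributions.**

- We give a closed-form regularizer for FedAvg and FedSAM. It covers any number of local epochs, any batch order and any number of clients (Theorem 1).
- We prove a sharpness floor for FedAvg that decays as the inverse square root of the number of local epochs. Its leading constant is tight (Theorem 2). In wide networks it bounds the sharpness of every local minimizer of the regularizer (Corollary 3).
- We show that the radius $E\eta/2$ is insufficient for FedSAM and find the optimal constant (Theorem 4).

## 2 Related Work

**Implicit regularization.** LKM build on Barrett and Dherin (2021) and Smith et al. (2021). First-order expansions of local training also appear in Nichol et al. (2018) and Dandi et al. (2022). Mangold et al. (2025) expand the bias of FedAvg for strongly convex losses. Beneventano (2023) treats one epoch of centralized SGD without assuming small curvature. Charles and Rush (2022) show that the FedAvg update need not be a gradient, so an exact regularizer requires some structure.

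**Dynamics along minima.** Slow motion along a manifold of minima was analyzed for SGD by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). We borrow the idea of following a projection that the noiseless dynamics preserves, which goes back to Katzenberger (1991).

The closest work is Gu et al. (2023, 2024). They prove that local steps strengthen the drift toward flat minima when every step draws an independent batch from a common distribution. They allow general noise covariances, which we do not. Their theory excludes data reuse, heterogeneous clients and SAM.

**Sharpness in federated learning.** Saunshi et al. (2020) and Collins et al. (2022) analyze how averaging over heterogeneous tasks shapes linear networks. Liu et al. (2026) and Xiao et al. (2026) point out that locally flat models need not average to a flat model. Khandelwal et al. (2026) measure the equilibrium sharpness of FedAvg with full batches and find that it barely depends on $E$. We know of no earlier bound on sharpness in terms of local epochs.

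## 3 The Implicit Regularizer to All Orders

### 3.1 The idea of the analysis

Near a minimum, a client with many samples moves only slightly during a round, even if it takes many steps. Its displacement is approximately a linear function of its gradient noise. The quadratic correction has a nonzero mean along the manifold of minima, and this mean accumulates over rounds. It depends on how the noise is correlated across steps. Data reuse and heterogeneity both create such correlation.

### 3.2 The regularizer of FedAvg and FedSAM

**Notations.** The global loss is $\mathcal L:\mathbb R^d\to\mathbb R$, and $H=\nabla^2\mathcal L$. A random client has loss $\mathcal L+\zeta$, where $\mathbb E\zeta=0$. It holds $n$ samples with losses $\mathcal L+\zeta+\xi_i$. Given the client, the functions $\xi_i$ are independent and have mean zero.

A *schedule* is a sequence of batches $\mathcal B_0,\dots,\mathcal B_{E-1}$ of size $B$ in which every sample occurs exactly $a$ times. It may be random, but it is independent of the data. An epoch has $K=n/B$ steps, so $E=aK$. Local step $k$ is

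$$\omega\leftarrow\omega-\eta\nabla\mathcal L_k\big(\omega+\varepsilon\nabla\mathcal L_k(\omega)\big),\qquad \mathcal L_k=\mathcal L+Z_k,\qquad Z_k=\zeta+\frac1B\sum_{i\in\mathcal B_k}\xi_i .$$

This is FedAvg for $\varepsilon=0$. For $\varepsilon>0$ it is FedSAM in the form analyzed by LKM.

In each round, the server averages the outputs of $m$ new independent clients to obtain $\omega_{t+1}$ from $\omega_t$. Put $\theta=1-1/m$. We allow $m=\infty$, meaning that the server uses the expected output. For a finite population with exact gradients, this is ordinary full participation.

**Assumptions.** Let $\|f\|=\max_{1\le j\le5}\sup|\nabla^jf|$, and fix a constant $C_0$.

- **(A1)** $\mathcal L$ is smooth and $\|\mathcal L\|\le C_0$. The set $\Gamma$ is a smooth embedded manifold of minima. On $\Gamma$, the Hessian has rank $r$ and its kernel is the tangent space.
- **(A2)** For some $\rho,\sigma\in[0,1]$, not both zero, $\mathbb E\nabla\zeta\nabla\zeta^\top=\rho H$ and $\mathbb E\nabla\xi_i\nabla\xi_i^\top=\sigma^2H$ on $\Gamma$. Also $\|\zeta\|\le C_0$, $\mathbb E\|\zeta\|^3\le C_0\rho^{3/2}$ and $\|\xi_i\|\le C_0\sigma$.
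- **(A3)** $1/C_0\le E\eta\le C_0$ and $\varepsilon K\le C_0$. Every Hessian eigenvalue $\lambda$ on $\Gamma$ satisfies $\eta\lambda(1+\varepsilon\lambda)\le1$.

For IID clients and a well-specified likelihood, the covariance condition is the Fisher identity used by LKM, with $\rho=0$ and $\sigma=1$. If client distributions on a finite sample space are drawn from a Dirichlet law centered at the true distribution, with total concentration $A$, it holds with $\rho=1/(1+A)$ and $\sigma^2=1-\rho$. Exact client gradients correspond to $\sigma=0$ and $K=1$.

Define

$$\delta=\rho+\frac{\sigma^2}{n},\qquad \nu=\rho+\frac{\sigma^2}{B},\qquad c_{kl}=\rho+\frac{\sigma^2}{B^2}\,\mathbb E|\mathcal B_k\cap\mathcal B_l| .$$

On $\Gamma$, a client's full gradient has covariance $\delta H$ and a mini-batch gradient has covariance $\nu H$. The covariance between steps $k$ and $l$ is $c_{kl}H$.

For an eigenvalue $\lambda$, put $\kappa=1+\varepsilon\lambda$, $x=\eta\lambda\kappa$ and $q=1-x$. With indices in $\{0,\dots,E-1\}$, set

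$$V=\sum_{k,l}c_{kl}\,q^{2E-2-k-l},\qquad S=\sum_{l<k}c_{kl}\,q^{k-1-l},$$

$$\psi(\lambda)=\frac{\eta\kappa}{2(2-x)}\Big[(\eta\kappa+2\varepsilon)(E\nu-xS)-\theta\eta\kappa^2V\Big]. \tag{1}$$

**Theorem 1.** *Assume (A1)–(A3). Define the implicit regularizer on $\Gamma$ by*

$$R(\omega)=\sum_{i=1}^{r}\int_0^{\lambda_i(\omega)}\psi(\lambda)\,d\lambda ,$$

*where $\lambda_i(\omega)$ are the nonzero eigenvalues of $H(\omega)$. Let $\bar\omega$ solve $\dot{\bar\omega}=-\nabla_\Gamma R(\bar\omega)$ with $\bar\omega(0)=\omega_0\in\Gamma$. Suppose that it stays in a compact set $\Gamma_0\subset\Gamma$ up to time $T/\delta$. Then*

$$\mathbb E\min\Big\{1,\ \max_{t\le T/\delta}|\omega_t-\bar\omega(t)|\Big\}\le C\delta^{1/6},$$

*where $C$ depends only on $\mathcal L,\Gamma,\Gamma_0,C_0$ and $T$.*

Here $\nabla_\Gamma$ is the gradient along $\Gamma$. We have $\nabla_\Gamma R=O(\delta)$, so $1/\delta$ rounds is the natural time scale. For FedAvg on IID data, the error vanishes as $n\to\infty$, even with batch size one.

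The sign of $\psi$ gives the direction of the bias. An eigenvalue is *penalized* where $\psi>0$ and *rewarded* where $\psi<0$.

**Known special cases.** At zero curvature,

$$\frac{\psi(0)}{E\eta}=\Big(\frac\eta4+\frac\varepsilon2\Big)\nu-\frac{\theta E\eta}{4}\,\delta . \tag{2}$$

For $m=\infty$, these are the mini-batch, SAM and dispersion coefficients of LKM. For $a=1$ and $\rho=\varepsilon=0$, letting $\eta\to0$ with $E\eta$ fixed gives the label-noise flow of Gu et al. (2023).

## 4 High-order Terms and Sharp Minima

All statements about $\psi$ below concern the range $0\le x\le1$.

### 4.1 Limits of local epochs

Let

$$\gamma=\frac{\theta E\delta}{\nu}$$

be the ratio of the dispersion coefficient to the mini-batch coefficient in (2). On IID data, $\gamma=\theta a$. Heterogeneity can only increase $\gamma$.

**Theorem 2.** *Let $\varepsilon=0$.*

*(a) For every schedule, $\psi(\lambda)<0$ whenever*

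$$0\le\lambda<\lambda_-:=\frac{\sqrt\gamma-1}{E\eta}.$$

*(b) Suppose that the samples are reshuffled uniformly and independently in each epoch, and that $\delta/\nu+1/(4a)<1$. Then $\psi(\lambda)>0$ whenever*

$$\lambda>\lambda_+:=\frac1{E\eta}\sqrt{\frac{\gamma}{1-\delta/\nu-1/(4a)}} .$$

*(c) If $\rho=0$, $a=1$ and $E\ge2$, then $\psi(\lambda)>0$ for all $\lambda>0$.*

**The square-root law.** On IID data $\delta/\nu=1/K$. For $m\ge2$ and $a,K\to\infty$, both thresholds satisfy

$$\lambda_\pm=(1+o(1))\,\frac{\sqrt{1-1/m}}{K\eta\sqrt a}.$$

Halving the floor takes four times as many epochs, and no schedule does asymptotically better than reshuffling. In general, if $\gamma\ge4$, penalizing an eigenvalue $\lambda$ requires

$$E\ge\frac{\theta\delta}{4\nu\,\eta^2\lambda^2}.$$

**The second epoch reverses the bias.** With one epoch on IID data, every positive eigenvalue is penalized. With two epochs and $m\ge3$ we have $\gamma>1$, so all small eigenvalues are rewarded. A client that revisits its samples treats their sampling error as a persistent difference from the other clients.

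**High-order dispersion terms do not flatten.** Remove the mini-batch noise by taking $\sigma=0$, and let $m=\infty$. With $s=\sum_{k<E}q^k$, formula (1) becomes

$$\psi=\frac{\eta^2\delta\,s(1-s)}{2(2-x)},$$

which is negative for all $x<1$ and $E\ge2$. As $E\to\infty$ with $h=E\eta$ fixed,

$$\psi(\lambda)\to-\frac\delta4\Big(\frac{1-e^{-h\lambda}}{\lambda}\Big)^2=-\frac{\delta h^2}{4}\,(1-h\lambda+\cdots).$$

For comparison, restrict the second-order loss of LKM (their Corollary 4) to $\Gamma$ and drop terms cubic in $\zeta$. This gives $-\frac{\delta h^2}{4}(1-\frac43h\lambda)$. Their correction has the right sign, but its coefficient is too large, and its zero at $\lambda=3/(4h)$ comes from truncation.

The full dispersion effect saturates as the round gets longer. The mini-batch term keeps growing in proportion to $E$, and it is this term that lowers the floor.

**Wide networks.** A ReLU or linear unit can be rescaled without changing the loss, and this changes the Hessian (Dinh et al. 2017). We say that the model has *$N$ rescalable units at $p\in\Gamma$* if there are diagonal matrices $J_1,\dots,J_N$ such that:

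- their entries lie in $\{0,\pm1\}$ and their supports are disjoint;
- $\mathcal L(e^{\tau J_u}\omega)=\mathcal L(\omega)$ for small $\tau$ and $\omega$ near $p$;
- $J_uH(p)\ne0$ for every $u$.

For a hidden layer, $J_u$ is $+1$ on the incoming weights of unit $u$ and $-1$ on its outgoing weights.

**Corollary 3.** *Let $\varepsilon=0$ and take any schedule. If $p$ is a local minimizer of $R$ on $\Gamma$ with $N$ rescalable units, then*

$$\lambda_{\max}(H(p))>\frac{\sqrt\gamma-1-3r\gamma^2/N}{E\eta}.$$

*Any critical point with $N$ rescalable units that violates this bound is unstable for the flow.*

The rank $r$ is bounded independently of the width for linear networks, and for well-specified networks on a finite set of inputs. In these cases the bound tends to $\lambda_-$ as $N\to\infty$.

### 4.2 Limits of FedSAM

Define

$$\alpha_*=\sup_{0<z<1}\frac{z(1+z)}{\log\frac{1+z}{1-z}}\approx0.6927 .$$

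The ratio tends to $1/2$ as $z\to0$, which is the constant of LKM. At $z=3/5$ it equals $0.96/\log4>0.69$.

**Theorem 4.** *(a) If $\varepsilon\ge\alpha_*E\eta$, then $\psi(\lambda)>0$ for all $\lambda>0$. This holds for every schedule and all $E,m,\rho,\sigma$.*

*Now take exact client gradients and full participation, that is, $\sigma=0$ and $m=\infty$.*

*(b) If $\varepsilon=\alpha E\eta$ with $0<\alpha<\alpha_*$, then $\psi$ takes negative values for all sufficiently large $E$.*

*(c) There is an absolute constant $C_1$ such that, for $\varepsilon=E\eta/2$,*

$$\psi(\lambda)<0\ \text{ if }\ \frac{C_1}{E^2}\le\eta\lambda\le\frac{1.9}{E},\qquad\quad \psi(\lambda)>0\ \text{ if }\ \eta\lambda\ge\frac2E .$$

**Cancelling the first order is not enough.** The window in (c) contains the whole range $1/E^2\ll\eta\lambda\ll1/E$. At unit curvature, this is the range in which LKM state their second-order analysis. Throughout it, FedSAM with the dispersion-cancelling radius still prefers sharper minima.

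### 4.3 An example that attains the bounds

Take the two-layer network $f(\omega)=\sum_{i=1}^Nu_iv_i$, with $\omega=(u,v)$. To keep its derivatives bounded, multiply it by a smooth cutoff that equals one on a large ball.

Give a client the sample losses $\frac12(f-Y_i)^2$. The labels are $Y_i=\sqrt\rho\,b_0+\sigma b_i$, where $b_0,\dots,b_n$ are independent uniform signs. Up to additive constants,

$$\mathcal L=\tfrac12f^2,\qquad\zeta=-\sqrt\rho\,b_0f,\qquad\xi_i=-\sigma b_if .$$

Let $\Gamma$ be the part of the cone $\{f=0,\ \omega\ne0\}$ that lies inside the ball and has $x<1$. There $H=\nabla f\nabla f^\top$, so (A1) and (A2) hold with $r=1$ and $\lambda=|\omega|^2$. The radial direction is tangent to the cone, so the flow of Theorem 1 reduces to

$$\dot\lambda=-4\lambda\,\psi(\lambda).$$

The signs of $\psi$ found above determine its limits.

- **One epoch on IID data.** For $E\ge2$, the sharpness tends to $0$.
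- **Reshuffled epochs.** In the setting of Theorem 2(b), suppose $\gamma>1$ and $\lambda_+<1/\eta$. From any start, the sharpness converges to a value in $[\lambda_-,\lambda_+]$. Thus Corollary 3 is asymptotically tight.
- **FedSAM with $\varepsilon=E\eta/2$.** Take $\sigma=0$, $m=\infty$ and $E$ large. From any start in the window of Theorem 4(c), $E\eta\lambda$ converges to a value in $[1.9,2]$. The sharpness can therefore grow by a factor of order $E$.

The last example has just two clients, and their labels need not be close. The substitution $\omega\mapsto\sqrt{E\eta}\,\omega$ turns fixed labels $\pm1$ with learning rate $\eta$ into labels $\pm E\eta$ with learning rate $1/E$. Hence the limit $\delta\to0$ is the usual limit $\eta\to0$ for this model.

## 5 Limitation and Conclusion

Theorem 1 is exact in $E\eta$ but asymptotic in $\delta$, and it covers $O(1/\delta)$ rounds. The statements about limits refer to its flow. It needs gradient covariances proportional to the Hessian, which can fail under misspecification or arbitrary heterogeneity. It also needs new clients in each round or an exact population average. Normalized SAM is not covered.

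The sharpness experiments of LKM use strong heterogeneity and lie outside these assumptions. Their trend agrees with Theorem 2: sharpness falls with more local epochs and stays above that of SGD.

Within our setting, the limits of both remedies are determined. Local epochs lower the sharpness floor at the rate $a^{-1/2}$, and no batch order improves this rate. FedSAM removes the floor for every schedule once its radius reaches $\alpha_*E\eta$, and no smaller constant suffices.

## Appendix A. An analysis of one client

Every sample is used $a$ times, and $c$ is the sum of $\rho\mathbf 1\mathbf 1^\top$ and an expected Gram matrix. Therefore

$$c\succeq0,\qquad0\le c_{kl}\le c_{kk}=\nu,\qquad\sum_lc_{kl}=E\delta,\qquad\delta\le\nu\le K\delta . \tag{3}$$

In Appendices A and B, constants depend only on the quantities listed in Theorem 1. Fix $p$ in a compact neighborhood of $\Gamma_0$ in $\Gamma$. Functions of $\lambda$, such as $\kappa$, $q$ and $V$, are evaluated at the matrix $H=H(p)$.

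Let $P$ be the orthogonal projector onto $\ker H$. For a matrix $Y$, let $\mathcal T[Y]$ be the vector with entries $\sum_{j,k}\partial_{ijk}\mathcal L(p)Y_{jk}$. Let $y$ be a normal vector with $|y|\le1$, and put $\Delta^2=|y|^2+\delta$.

With $g_k=\nabla Z_k(p)$, the linearized local iterates are

$$u_0=y,\qquad\hat u_k=\kappa u_k+\varepsilon g_k,\qquad u_{k+1}=qu_k-\eta\kappa g_k .$$

**Lemma 5.** *Let $p+U$ be the output of a client that starts at $p+y$. Then $U=G(y)+W$, where $G(y)=q^Ey+O(|y|^2)$ is deterministic and $\mathbb E|W|^3=O(\delta^{3/2})$. Moreover,*

$$\mathbb EU=q^Ey+O(\Delta^2),\qquad\mathbb EUU^\top=\mathbb Eu_Eu_E^\top+O(\Delta^3),$$

$$P\,\mathbb EU=-\eta\sum_{k<E}P\,\mathbb E\Big(\tfrac12\mathcal T[\hat u_k\hat u_k^\top]+\nabla^2Z_k(p)\hat u_k\Big)+O(\Delta^3). \tag{4}$$

*Proof.* Condition on the schedule and on the client's identity. For $\tau\in[0,1]^{n+1}$, start at $p+\tau_0y$, and replace $\zeta$ by $\tau_0\zeta$ and $\xi_i$ by $\tau_i\xi_i$. Call the output $p+U(\tau)$. Put $\mu_0=|y|+\|\zeta\|$, and $\mu_i=\mu:=\sigma/n$ for $i\ge1$. Note that $n\mu^2\le\delta$.

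**Derivative bounds.** We claim that

$$|\partial_{i_1}\cdots\partial_{i_j}U(\tau)|\le C\mu_{i_1}\cdots\mu_{i_j}\qquad(1\le j\le4). \tag{5}$$

Write step $k$ as $\omega\mapsto\omega-\eta F_k(\omega,\tau)$, and consider a derivative of $F_k$ of total order at most four. Each derivative in $\tau_0$ contributes a factor $O(\mu_0)$.

A derivative in $\tau_i$, $i\ge1$, vanishes unless $i\in\mathcal B_k$. It contributes $O(\varepsilon\sigma/B)=O(\mu)$ if it acts on the inner gradient, by (A3). It contributes $O(\sigma/B)=O(K\mu)$ if it acts on the outer loss. The outer loss is affine in $\tau$, so this second case occurs at most once.

The derivative of $F_k$ is therefore at most $Cw_k$ times the corresponding product of the $\mu_i$. Here $w_k=K\,1_{\{i\in\mathcal B_k\}}$ if an index $i\ge1$ occurs, and $w_k=1$ otherwise. In both cases $\eta\sum_kw_k=E\eta\le C_0$. The chain rule, the discrete Gronwall inequality and induction on $j$ give (5).

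Since $U(0)=0$, (5) shows that $U$ is bounded. Hence $UU^\top$ also satisfies (5).

**Turning on the samples.** We use Lindeberg's replacement method. Let $\tau^{(i)}$ have coordinates $0,\dots,i-1$ equal to one and all others equal to zero. At a point with $\tau_i=0$, a first derivative in $\tau_i$ is linear in $\xi_i$, with coefficients independent of $\xi_i$. It therefore has conditional mean zero. Thus

$$U(1,\dots,1)-U(\tau^{(1)})=\sum_{i=1}^n\partial_iU(\tau^{(i)})+O(n\mu^2),$$

and the sum is a martingale with increments $O(\mu)$. Its third absolute moment is $O(\delta^{3/2})$ by Azuma's inequality.

Let $G(y)$ be the displacement without noise. Gronwall's inequality gives $|U(\tau^{(1)})-G(y)|\le C\|\zeta\|$, and (5) without noise gives $G(y)=q^Ey+O(|y|^2)$. This proves the first claim.

Now let $\Theta$ be $U$ or $UU^\top$. The same telescoping sum, expanded one order further, gives

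$$\mathbb E\Theta(1,\dots,1)=\Theta(\tau^{(1)})+\frac12\sum_{i=1}^n\mathbb E\,\partial_i^2\Theta(\tau^{(i)})+O(n\mu^3).$$

In the $i$-th summand, turn off $\tau_1,\dots,\tau_{i-1}$ one at a time. The linear terms again have mean zero, so this costs $O(n\mu^4)$. Turning off $\tau_0$ then costs $O(\mu_0\mu^2)$. Finally, expand $\Theta(\tau^{(1)})$ to second order in $\tau_0$. The total error is

$$O(\mu_0^3+n\mu_0\mu^2+n\mu^3+n^2\mu^4),$$

and its unconditional expectation is $O(\Delta^3)$.

At $\tau=0$, all mixed second derivatives have mean zero, as do the first derivatives in $\tau_1,\dots,\tau_n$. Up to $O(\Delta^3)$, $\mathbb E\Theta$ is therefore the expectation of the full second-order Taylor polynomial at $0$. Its quadratic part has expectation $O(\Delta^2)$ by (5).

**The Taylor polynomial.** Set every coordinate of $\tau$ equal to a scalar $b$. Write the $k$-th iterate as $p+bu_k+b^2v_k+\cdots$, and its SAM point as $p+b\hat u_k+b^2\hat v_k+\cdots$. The linear terms obey the stated recursion. The quadratic terms obey $v_0=0$ and

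$$v_{k+1}=v_k-\eta\Big(H\hat v_k+\tfrac12\mathcal T[\hat u_k\hat u_k^\top]+\nabla^2Z_k(p)\hat u_k\Big).$$

Since $PH=0$ and $\mathbb Eu_E=q^Ey$, the remaining claims follow. ∎

## Appendix B. An all-order analysis of FedAvg and FedSAM

This appendix proves Theorem 1.

**The drift from a point of $\Gamma$.** Let $v$ be a tangent vector at $p$, and put $H'=\partial_vH$. Then

$$\partial_vR=\operatorname{tr}(H'\psi(H)),\qquad\langle v,\mathcal T[Y]\rangle=\operatorname{tr}(H'Y),\qquad PH'P=0 .$$

The last identity follows by differentiating $HP=0$ along $\Gamma$.

Cross moments of distinct members of $\zeta,\xi_1,\dots,\xi_n$ vanish. So (A2) and its derivative along $v$ give, for every symmetric matrix $M$,

$$\mathbb Eg_kg_l^\top=c_{kl}H,\qquad\mathbb E\big[v^\top\nabla^2Z_k(p)\,Mg_l\big]=\tfrac12c_{kl}\operatorname{tr}(H'M).$$

For $y=0$ we have $\hat u_k=\varepsilon g_k-\eta\kappa^2\sum_{l<k}q^{k-1-l}g_l$. Put

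$$V_k=\sum_{l,l'<k}c_{ll'}q^{2k-2-l-l'},\qquad S_k=\sum_{l<k}c_{kl}q^{k-1-l},$$

so that $V_E=V$ and $\sum_{k<E}S_k=S$. The inner product of $v$ with the main term of (4) is $-\operatorname{tr}(H'\psi_\infty(H))$, where

$$\begin{aligned}\psi_\infty&=\frac\eta2\sum_{k<E}\Big[\lambda\big(\eta^2\kappa^4V_k-2\varepsilon\eta\kappa^2S_k+\varepsilon^2\nu\big)+\varepsilon\nu-\eta\kappa^2S_k\Big]\\&=\frac{\eta\kappa}2\Big[\eta\kappa^2x\sum_{k<E}V_k-\eta\kappa(2\kappa-1)S+\varepsilon E\nu\Big].\end{aligned}$$

Summing the recursion $V_{k+1}=q^2V_k+2qS_k+\nu$ gives

$$x(2-x)\sum_{k<E}V_k=E\nu+2qS-V.$$

Substitute this into the last bracket and multiply the bracket by $2-x$. The coefficients are:

- $\eta\kappa^2+\varepsilon(2-x)=\eta\kappa+2\varepsilon$ for $E\nu$;
- $\eta\kappa\,[2\kappa q-(2\kappa-1)(2-x)]=-x(\eta\kappa+2\varepsilon)$ for $S$;
- $-\eta\kappa^2$ for $V$.

Hence $\psi_\infty$ is (1) with $\theta=1$.

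**A normal offset.** For a symmetric matrix $Y$ supported on the normal space, define

$$Q_p(Y)=-\frac\eta2\,P\,\mathcal T\Big[\sum_{k\ge0}\kappa q^kYq^k\kappa\Big].$$

With $\Lambda=H\kappa$, the matrix $X=\eta\sum_kq^kYq^k$ solves $\Lambda X+X\Lambda-\eta\Lambda X\Lambda=Y$. By (A3), the eigenvalues of this linear system on the normal space are at least the smallest positive eigenvalue of $H$. So $Q_p$ is smooth in $p$, with bounds that are uniform in $\eta$ and $\varepsilon$.

An offset $y$ adds $\kappa q^ky$ to $\hat u_k$. The cross terms have mean zero, so the offset adds

$$Q_p(yy^\top)-Q_p(q^Eyy^\top q^E) \tag{6}$$

to the main term of (4).

**Aggregation.** Let $p+\bar U$ be the server's next iterate. By Lemma 5 and the independence of the clients, $\mathbb E\bar U=\mathbb EU$, $\mathbb E|\bar U|^3=O(\Delta^3)$, and

$$\mathbb E\bar U\bar U^\top=q^Eyy^\top q^E+\frac\Sigma m+O(\Delta^3),\qquad\Sigma=\eta^2\kappa^2HV. \tag{7}$$

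Summing the geometric series and using $PH'P=0$, we get

$$\frac1m\langle v,Q_p(\Sigma)\rangle=-\operatorname{tr}\Big(H'\,\frac{\eta^2\kappa^3V}{2m(2-x)}\Big)=-\operatorname{tr}\big(H'(\psi-\psi_\infty)(H)\big). \tag{8}$$

On a tubular neighborhood of $\Gamma_0$, define $\pi(p+y)=p+Q_p(yy^\top)$. After shrinking the neighborhood, extend $\pi$ to $\mathbb R^d$ with bounded derivatives up to order three. At $p$ we have $D\pi=P$, and $\frac12D^2\pi=Q_p$ on the normal space.

The main term of (7) is supported on the normal space. A second-order Taylor expansion, together with (4) and (6)–(8), therefore gives

$$\mathbb E\,\pi(p+\bar U)=\pi(p+y)-\nabla_\Gamma R(p)+O(\Delta^3). \tag{9}$$

Also $|\pi(p+\bar U)-p-P\bar U|\le C\min(|\bar U|,|\bar U|^2)$, and (7) gives $\mathbb E|P\bar U|^2=O(\Delta^3)$. Hence

$$\mathbb E|\pi(p+\bar U)-p|^2=O(\Delta^3). \tag{10}$$

**Many rounds.** Let $t_*$ be the first round in which $\omega_t$ leaves a small fixed neighborhood of $\Gamma_0$. For $t<t_*$, write $\omega_t=p_t+y_t$, where $p_t$ is the nearest point of $\Gamma$, and put $d_{t+1}=|\omega_{t+1}-p_t|$. Set all other $d_t$ to zero. Then $|y_t|\le d_t$.

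Since $E\eta\ge1/C_0$, the matrix $q^E$ is a uniform contraction on the normal space. If the neighborhood is small enough, then $|G(y)|\le(1-c_0)|y|$ for some $c_0>0$. Lemma 5 and convexity of the cube give

$$\mathbb Ed_{t+1}^3\le(1-c_0)\,\mathbb Ed_t^3+C\delta^{3/2}.$$

So $\mathbb Ed_t^3=O(\delta^{3/2})$. Summing over $t$ gives $\mathbb E\max_{t\le T/\delta}d_t=O(\delta^{1/6})$.

Now sum (9) up to any time $t\le\min(t_*,T/\delta)$:

$$\pi(\omega_t)=\omega_0-\sum_{j<t}\nabla_\Gamma R(p_j)+\text{martingale}+\text{remainder}.$$

The maximum of the remainder has expectation $O(\delta^{1/2})$. By (10) and Doob's inequality, the maximum of the martingale has expectation $O(\delta^{1/4})$. Both $|\pi(\omega_t)-\omega_t|$ and $|p_t-\omega_t|$ are $O(d_t)$.

By (3) and (A3), each of $\eta^2V$, $\eta^2S$ and $\eta(\eta+\varepsilon)E\nu$ is $O(\delta)$. The derivative in $p$ of a power $q^j$ with $j\le2E$ is $O(E\eta)$. Hence $\nabla_\Gamma R$ has size $O(\delta)$ and Lipschitz constant $O(\delta)$. In particular, for $t\le T/\delta$,

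$$\bar\omega(t)=\omega_0-\sum_{j<t}\nabla_\Gamma R(\bar\omega(j))+O(\delta).$$

Gronwall's inequality now yields

$$\mathbb E\max_{t\le\min(t_*,T/\delta)}|\omega_t-\bar\omega(t)|=O(\delta^{1/6}).$$

If $t_*\le T/\delta$, this maximum is at least a fixed positive number. That event therefore has probability $O(\delta^{1/6})$, and Theorem 1 follows. ∎

## Appendix C. Local epochs and sharp minima

For $\varepsilon=0$ we have $x=\eta\lambda$ and

$$\psi=\frac{\eta^2\,\Xi}{2(2-x)},\qquad\Xi=E\nu-xS-\theta V.$$

Recall that $s=\sum_{k<E}q^k=(1-q^E)/x$.

**Proof of Theorem 2.** (a) By (3), $\mathbf 1$ is an eigenvector of $c\succeq0$ with eigenvalue $E\delta$. Hence $c\succeq\delta\mathbf 1\mathbf 1^\top$, and so $V\ge\delta s^2$. From $q^E\le1/(1+Ex)$ we get $s\ge E/(1+Ex)$. Since $S\ge0$,

$$\Xi\le E\nu\Big(1-\frac{\gamma}{(1+Ex)^2}\Big). \tag{11}$$

The right side is negative for $\lambda<\lambda_-$.

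(b) Under reshuffling, $c-\delta\mathbf 1\mathbf 1^\top$ is block diagonal. Each epoch contributes the block $\frac{\sigma^2}{B}(I-\mathbf 1\mathbf 1^\top/K)$. The off-diagonal entries of $c$ are thus at most $\delta$, so $xS\le\delta\sum_k(1-q^k)\le E\delta$.

Consider the epoch that is followed by $j$ others. Its weights $q^{E-1-k}$ lie in an interval of length $q^{jK}(1-q^K)$. Their squared deviations from their mean therefore sum to at most $\frac K4q^{2jK}(1-q^K)^2$. The sum of these bounds over $j$ is at most $K/4$. Consequently $V\le\delta/x^2+K\nu/4$, and

$$\Xi\ge E\nu\Big(1-\frac\delta\nu-\frac1{4a}-\frac{\gamma}{(Ex)^2}\Big).$$

The right side is positive for $\lambda>\lambda_+$.

(c) Here $c=\nu I$. So $S=0$, and $V=\nu\sum_{k<E}q^{2k}<E\nu$ for $x>0$. ∎

**Proof of Corollary 3.** Put $b=3r\gamma^{3/2}/N$. Suppose that the bound fails, so that

$$1+E\eta\lambda_{\max}\le(1-b)\sqrt\gamma .$$

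Then $b<1$ and $\gamma>1$. It follows that $\theta\ge1/2$ and $r/N<1/3$. Since $\gamma\le E$, we also have $x\le(\sqrt E-1)/E\le1/4$ for all $\lambda\le\lambda_{\max}$.

We first bound $\psi$ and the derivative of $\phi(\lambda)=\lambda\psi(\lambda)$ on $[0,\lambda_{\max}]$. By (11), $\Xi\le-2bE\nu$. Hence

$$\psi\le-M_1,\qquad M_1=\tfrac12b\,\eta^2E\nu .$$

By (3), $|dV/dx|\le2E^3\delta$ and $|dS/dx|\le E^3\delta/2$. So $d\Xi/dx\le3\theta E^3\delta=3\gamma E^2\nu$. Using $\Xi<0$, $Ex\le\sqrt\gamma$ and $x\le1/4$, we obtain

$$\phi'\le\frac{\eta^2x}{2(2-x)}\cdot3\gamma E^2\nu\le M_2,\qquad M_2=\gamma^{3/2}\eta^2E\nu .$$

Next we choose a unit. Let $\Pi=I-P$ be the projector onto the range of $H=H(p)$. The matrices $J_u^2$ are mutually orthogonal projectors, so $\sum_u\operatorname{tr}(\Pi J_u^2)\le r$. Choose $J=J_u$ with $\|\Pi J^2\|_F^2=\operatorname{tr}(\Pi J^2)\le r/N$. Since $J^3=J$,

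$$|\Pi Jw|^2\le\frac rN|Jw|^2\quad\text{for every vector }w. \tag{12}$$

By (A1), all critical points of $\mathcal L$ near $p$ lie in $\Gamma$. So the curve $e^{\tau J}p$ lies in $\Gamma$ for small $\tau$. The Hessian along it is $H_\tau=e^{-\tau J}He^{-\tau J}$. The function $g(\tau)=R(e^{\tau J}p)$ therefore satisfies $g'(\tau)=-2\operatorname{tr}(J\phi(H_\tau))$.

Let $e_i$ be an orthonormal eigenbasis of $H$, and let $\phi[\cdot,\cdot]$ denote the divided difference. The formula for the derivative of a matrix function gives

$$g''(0)=2\sum_{i,j}(e_i^\top Je_j)^2(\lambda_i+\lambda_j)\,\phi[\lambda_i,\lambda_j].$$

We have $\phi[\lambda_i,0]=\psi(\lambda_i)\le-M_1$, and every divided difference is at most $M_2$. Therefore, by (12),

$$\begin{aligned}g''(0)&\le4\sum_i\lambda_i\Big(-M_1|PJe_i|^2+M_2|\Pi Je_i|^2\Big)\\&\le4\operatorname{tr}(JHJ)\Big[-\Big(1-\frac rN\Big)M_1+\frac rNM_2\Big].\end{aligned}$$

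The trace is positive because $JH\ne0$. The bracket is negative because $\frac rNM_2=\frac23M_1$ and $r/N<1/3$. So $g''(0)<0$, and $p$ is not a local minimizer. If $p$ is a critical point, the Hessian of $R$ on $\Gamma$ has a negative eigenvalue there, so $p$ is unstable. ∎

## Appendix D. The critical radius of FedSAM

This appendix proves Theorem 4. Let $\lambda>0$ and $z=\varepsilon\lambda$, so that $\kappa=1+z$.

Since $c_{kl}\le\nu$, we have $E\nu-xS\ge\nu s$ and $\theta V\le\nu s^2$. The bracket in (1) is therefore at least

$$\nu s\,(\eta\kappa+2\varepsilon-\eta\kappa^2s)=\frac{\nu s}{\lambda}\,\Phi,\qquad\Phi=(1+z)q^E+z-q .$$

Equality holds when $\sigma=0$ and $m=\infty$. It remains to find the sign of $\Phi$. Write $\varepsilon=\alpha E\eta$, so that $Ex=z(1+z)/\alpha$. For $z<1$, put $\ell=\log\frac{1+z}{1-z}$.

**(a)** If $q\le z$, then $\Phi>0$. Otherwise $0<x<1-z$, and $\alpha\ge\alpha_*$ gives $Ex\le\ell$. Moreover,

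$$\ell=2z+\tfrac23z^3+\tfrac25z^5+\cdots\le1+z+z^3+z^5+\cdots\le\frac1{1-z}.$$

Hence

$$-E\log q\le\ell+\ell\sum_{k\ge1}\frac{x^k}{k+1}<\ell+\sum_{k\ge1}\frac{x^k}{k(1-z)^k}=\log\frac{1+z}{q-z}.$$

This inequality is equivalent to $\Phi>0$.

**(b)** Choose $z\in(0,1)$ with $z(1+z)/\alpha>\ell$, and take $\lambda=z/\varepsilon$. As $E\to\infty$, we have $x\to0$ and

$$\Phi\to(1+z)e^{-z(1+z)/\alpha}-(1-z)<0 .$$

**(c)** Now $\alpha=1/2$ and $z=E\eta\lambda/2$. If $z\ge1$, then $q\le z$ and $\Phi>0$. For $0<z\le0.95$, the bound $q^E\le e^{-Ex}$ gives

$$\Phi\le x-\chi(z),\qquad\chi(z)=(1-z)\big(1-e^{\ell-2z(1+z)}\big).$$

The quotient

$$\frac{2z(1+z)-\ell}{2z^2}=1-\frac z3-\frac{z^3}5-\cdots$$

is decreasing in $z$. It is positive at $z=0.95$, because $3.705>\log39$. So $\chi(z)/z^2$ extends to a positive continuous function on $[0,0.95]$. Let $c_1>0$ be its minimum.

Since $x\le4z/E$, we get $\Phi<0$ for $4/(c_1E)<z\le0.95$. This proves (c) with $C_1=9/c_1$. ∎
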